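\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A short proof of typicality in periodic random matrix product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ensemble of pure states shows typicality when most of its members give
nearly the same expectation values. Garnerone, de Oliveira and Zanardi derived
this property for periodic matrix product states generated by a single
Haar-random unitary, when the rank $\chi$ is polynomial in the number of sites
$N$ and grows faster than $N^{2}$. They used concentration of measure and a
Lipschitz estimate that assumes a uniform gap for the transfer matrix. Here we
give a short proof that needs neither, and consists of one application of the
Weingarten formula and an elementary count of permutations. We take local
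dimension $D\ge2$ and $\chi\le ND^{N/4}$, a range that contains every
polynomial scaling for large $N$. The normalized expectation value of a
product observable of norm at most one then deviates from its mean by
$\epsilon$ or more with probability at most
$8\exp[-\epsilon\chi/(120N^{2})]$. This implies the original bound.
\end{abstract}

\maketitle

\section{introduction}

A small part of a large quantum system can look thermal even though the whole
is in a pure state. Typicality explains this by showing that almost all pure
states compatible with a given constraint are locally indistinguishable from
the corresponding statistical mixture \cite{PSW,GLTZ,Rei}. Uniformly
distributed pure states cannot be prepared efficiently, so one would like the
same conclusion for families with few parameters.

Garnerone, de Oliveira and Zanardi \cite{GOZ} studied this question for Matrix
Product States (MPS) of rank $\chi$ on a ring of $N$ sites, with the same
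Haar-random unitary at every site. Their main result concerns the expectation
value $f$ of a product observable on a fixed number of sites. It states that,
for long chains and $\chi$ polynomial in $N$,
\begin{equation}
\Pr\left[|f-\bar f|\ge\epsilon\right]\le
c_{1}\exp\left(-c_{2}\,\epsilon^{2}\chi/N^{2}\right),\label{eq:goz}
\end{equation}
where $\bar f$ is the ensemble average and $c_{1},c_{2}>0$ do not depend on
$N$, $\chi$ or $\epsilon$. They bound the derivative of a product of transfer
matrices and then apply concentration of measure on the unitary group. The
derivation treats the state as normalized, and it needs the transfer matrix to
have a gap that is uniform over the ensemble. Both properties fail near some
unitaries (see appendix B), so a complete proof along these lines would also
have to control an exceptional set.

Later rigorous results concern related models. With an independent unitary at
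each site, averages can be computed one site at a time \cite{GOHZ,HBRE}. For a
single repeated unitary, Collins, Gonz\'alez-Guill\'en and P\'erez-Garc\'ia
\cite{CGP} treated open chains with random boundary conditions and
$\chi\ge N^{5}$. They obtain averages from the Weingarten formula, and tails
from a Lipschitz estimate and concentration of measure. A typical gap for the
transfer matrix has been proved for large $\chi$ and local dimension at least
$169$ \cite{GJN}, and for Gaussian tensors of large local dimension \cite{LP}.

In this work we prove Eq.~(\ref{eq:goz}) for the original periodic ensemble by
bounding the central moments directly. We use no derivatives, no spectral
information and no concentration theorem, and the same computation controls
the norm of the state. Three ideas are borrowed. Labeling the terms of the
Weingarten expansion by a commutator with the cyclic shift comes from Lemma
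4.2 of \cite{CGP}. Expanding the Weingarten function through Jucys' identity
\cite{Juc} comes from \cite{Nov,MN,ZJ}. Our way of subtracting the mean is
related to the removal of the trivial eigenvalue in the study of quantum
expanders \cite{Has,Pis,GJN}. What we add is an exact cancellation and a count
that factorizes over the copies of the state. Together they give access to
moments of order up to $\chi/N^{2}$.

\section{random matrix product states}

We use the ensemble that is treated analytically in \cite{GOZ}, which is based
on the sequential generation of MPS \cite{Sch}. Each site has dimension
$D\ge2$, the ancilla has dimension $\chi$, and $U$ is a Haar-distributed
unitary of size $d=D\chi$. The $\chi\times\chi$ matrices
\[
A_{\alpha\beta}^{i}=\langle i,\alpha|U|0,\beta\rangle,\qquad i=0,\dots,D-1,
\]
satisfy $\sum_{i}A^{i\dagger}A^{i}=\I$. The Random MPS (RMPS) is
\[
|\psi\rangle=\sum_{i_{1},\dots,i_{N}}
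\Tr\left[A^{i_{1}}\cdots A^{i_{N}}\right]|i_{1}\cdots i_{N}\rangle.
\]
It is nonzero with probability one, because $\langle\psi|\psi\rangle$ is a
real analytic function on a connected group and equals $\chi^{2}$ at $U=\I$.

We consider observables $O=\bigotimes_{j=1}^{N}O[j]$ with Hermitian factors,
rescaled so that $\|O[j]\|_{\infty}\le1$. The subsystem observables of
\cite{GOZ} are those with $O[j]=\I$ for $j>L$. We write
\[
F=\langle\psi|O|\psi\rangle,\qquad
f=\frac{F}{\langle\psi|\psi\rangle},\qquad
m=\frac{\Tr O}{D^{N}},
\]
so that $|f|\le1$ and $|m|\le1$. Reference \cite{GOZ} identifies $f$ with $F$,
and we shall treat both. Averages over $U$ are denoted by $\E$ or by a bar.

Both $F$ and the constant $1$ can be written as contractions of the monomial
\[
M=\prod_{j=1}^{N}A_{\alpha_{j}\beta_{j}}^{i_{j}}
\big(A_{\alpha'_{j}\beta'_{j}}^{i'_{j}}\big)^{*}
\prod_{j=1}^{N-1}\delta_{\beta_{j}\alpha_{j+1}}
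\delta_{\beta'_{j}\alpha'_{j+1}}.
\]
Summing over all indices, we have
\begin{align}
F&=\sum M\,\delta_{\beta_{N}\alpha_{1}}\delta_{\beta'_{N}\alpha'_{1}}
\prod_{j}\langle i'_{j}|O[j]|i_{j}\rangle,\label{eq:closed}\\
1&=\frac{1}{\chi}\sum M\,\delta_{\alpha_{1}\alpha'_{1}}
\delta_{\beta_{N}\beta'_{N}}\prod_{j}\delta_{i_{j}i'_{j}}.\label{eq:cut}
\end{align}
The second line says that
$\sum\|A^{i_{1}}\cdots A^{i_{N}}\|_{2}^{2}=\chi$, which follows by applying
$\sum_{i}A^{i\dagger}A^{i}=\I$ once for each site. We call
Eq.~(\ref{eq:closed}) a \emph{closed ring} and Eq.~(\ref{eq:cut}) a
\emph{cut ring}.

\section{typicality from the moments of rmps}

The only result we take from the literature is the formula for the moments of
a Haar unitary \cite{Col,CS}. For a permutation $\pi\in S_{t}$, let $|\pi|$ be
$t$ minus the number of its cycles. For $t\le d$ the Weingarten formula reads
\begin{multline}
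\E\prod_{s=1}^{t}U_{a_{s}b_{s}}U_{a'_{s}b'_{s}}^{*}\\
=d^{-t}\sum_{\sigma,\tau\in S_{t}}W(\sigma\tau^{-1})
\prod_{s=1}^{t}\delta_{a_{s}a'_{\sigma(s)}}\delta_{b_{s}b'_{\tau(s)}},
\label{eq:wg}
\end{multline}
where $\sum_{\pi}W(\pi)\pi$ is the inverse of $\sum_{\pi}d^{-|\pi|}\pi$ in the
group algebra of $S_{t}$. We also need some standard facts, whose short proofs
are in appendix A. One has $|\pi\rho|\le|\pi|+|\rho|$, a permutation $\pi$
moves at most $2|\pi|$ points, and
\begin{align}
\sum_{\pi}z^{|\pi|}&=\prod_{j=1}^{t-1}(1+jz),\label{eq:sum1}\\
\sum_{\pi}|W(\pi)|\,x^{|\pi|}&\le\prod_{j=1}^{t-1}\frac{1}{1-jx/d}
\quad(1\le x\le d/t).\label{eq:sum2}
\end{align}

Our aim is to show that, for every even $k$ with $2\le k\le\chi/N^{2}$,
\begin{equation}
\E(F-m)^{k}\le(2ek\theta)^{k},\qquad
\theta\equiv\frac{N^{2}}{\chi}+\frac{N}{D^{N/4}}.\label{eq:moment}
\end{equation}
From now on $t=kN$ and $x=\chi/(kN^{2})$, so that $1\le x\le d/t$.

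\emph{Expansion.} We write each factor $F-m$ as a closed ring minus $m$ times
a cut ring. Then $(F-m)^{k}$ is a sum of $2^{k}$ products of $k$ rings, with
coefficients of modulus at most one. We label the sites of the $k$ rings by
$s=1,\dots,t$, and let $\gamma\in S_{t}$ send each site to its cyclic
successor on the same ring. We average each product with Eq.~(\ref{eq:wg}).
The term $(\sigma,\tau)$ imposes
\[
i_{s}=i'_{\sigma(s)},\qquad\alpha_{s}=\alpha'_{\sigma(s)},\qquad
\beta_{s}=\beta'_{\tau(s)}.
\]

The sum over the physical indices gives, for each cycle of $\sigma$, the trace
of a product of $D\times D$ matrices of norm at most one. Its modulus is
therefore at most $D^{t-|\sigma|}$.

The Kronecker deltas link the ancilla indices into loops, and each loop gives
a factor $\chi$. When all rings are closed, following a loop gives
\[
\beta'_{s}=\beta_{\tau^{-1}(s)}=\alpha_{\gamma\tau^{-1}(s)}
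=\alpha'_{\sigma\gamma\tau^{-1}(s)}
=\beta'_{\gamma^{-1}\sigma\gamma\tau^{-1}(s)}.
\]
The ancilla sum is then $\chi^{t-|\kappa_{\sigma}\pi|}$, where
\[
\kappa_{\sigma}\equiv\gamma^{-1}\sigma\gamma\sigma^{-1},\qquad
\pi\equiv\sigma\tau^{-1}.
\]
Cutting a ring reconnects two links. This adds at most one loop, which is
compensated by the factor $1/\chi$ in Eq.~(\ref{eq:cut}). Hence
$\chi^{t-|\kappa_{\sigma}\pi|}$ is an upper bound for all $2^{k}$ products.

\emph{Cancellation.} Suppose that $\sigma$ fixes every site of some ring. On
that ring it imposes $\alpha_{1}=\alpha'_{1}$, and summing over these two
indices leaves exactly $\delta_{\beta_{N}\beta'_{N}}$, both in
Eq.~(\ref{eq:closed}) and in Eq.~(\ref{eq:cut}). The physical indices of the
ring give $\Tr O=mD^{N}$ if it is closed and $D^{N}$ if it is cut. The cut
ring has coefficient $-m$, so the two contributions cancel, for every $\tau$
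and every choice of the other rings. Since $d^{t}=D^{t}\chi^{t}$, we are left
with
\begin{equation}
\E(F-m)^{k}\le2^{k}\sideset{}{'}\sum_{\sigma}D^{-|\sigma|}
\sum_{\pi}|W(\pi)|\,\chi^{-|\kappa_{\sigma}\pi|},\label{eq:expansion}
\end{equation}
where the prime means that $\sigma$ moves at least one site of every ring.

\emph{Counting.} We claim that for every $\kappa\in S_{t}$
\begin{equation}
\sideset{}{'}\sum_{\sigma:\,\kappa_{\sigma}=\kappa}
D^{-|\sigma|}x^{-|\kappa|}
\le\left(\frac{1}{x}+\frac{t}{D^{N/4}}\right)^{k}=(k\theta)^{k}.
\label{eq:count}
\end{equation}
Call $s$ a \emph{wall} if $\sigma$ fixes exactly one of $s$ and $\gamma(s)$.
At a wall $\sigma\gamma(s)\ne\gamma\sigma(s)$, because exactly one of the two
sides equals $\gamma(s)$. This means that $\kappa$ moves $\sigma(s)$. Thus
$2|\kappa|$ is at least the number of walls, and $2|\sigma|$ is at least the
number of moved sites. Each summand in Eq.~(\ref{eq:count}) is therefore at
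most a product over the rings of the weights $D^{-a/2}x^{-b/2}$, where $a$ and
$b$ count the moved sites and the walls of the ring. The weight of a ring
depends only on the restriction of $\sigma$ to it.

The equation $\kappa_{\sigma}=\kappa$ gives
$\sigma(\gamma^{j}(s))=(\gamma\kappa)^{j}(\sigma(s))$, so the restriction of
$\sigma$ to a ring is determined by its value at any one site. Consequently at
most $t$ restrictions to a given ring occur in the sum, and no two of them fix
the same site. Those that move at least half of the ring have weight at most
$D^{-N/4}$. At most one restriction fixes more than half of the ring. It also
moves some site, so going around the ring we meet at least two walls, and its
weight is at most $1/x$. The weights for one ring thus add up to at most
$1/x+tD^{-N/4}$. Multiplying over the $k$ rings proves Eq.~(\ref{eq:count}).

\emph{Summation.} We insert Eq.~(\ref{eq:count}) in Eq.~(\ref{eq:expansion})
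and use $|\kappa|\le|\kappa\pi|+|\pi|$. The sums over $\rho=\kappa\pi$ and
$\pi$ separate, and Eqs.~(\ref{eq:sum1}) and (\ref{eq:sum2}) give
\begin{align*}
\E(F-m)^{k}&\le(2k\theta)^{k}\sum_{\rho}(x/\chi)^{|\rho|}
\sum_{\pi}|W(\pi)|\,x^{|\pi|}\\
&\le(2k\theta)^{k}\prod_{j=1}^{t-1}\frac{1+y_{j}}{1-y_{j}/D},
\end{align*}
where $y_{j}=j/(kN^{2})\le1$. Since $D\ge2$, each factor is at most
$(1+y_{j})^{2}\le e^{2y_{j}}$. Moreover $2\sum_{j}y_{j}\le t^{2}/(kN^{2})=k$.
This proves Eq.~(\ref{eq:moment}).

\emph{Tail bound.} The choice $O=\I$ in Eq.~(\ref{eq:moment}) controls
$\langle\psi|\psi\rangle-1$, and
\[
f-m=(F-m)-f\,\big(\langle\psi|\psi\rangle-1\big).
\]
Let $X$ be either $f$ or $F$. As $|f|\le1$, the $L^{k}$ norm of $X-m$ is at
most $4ek\theta$, and so is $|\bar X-m|$. For $c=m$ or $c=\bar X$, Markov's
inequality gives
\[
\Pr\left[|X-c|\ge\epsilon\right]\le(8ek\theta/\epsilon)^{k}.
\]
Given $0<\epsilon\le2$, let $k$ be the largest even integer not exceeding
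$\epsilon/(60\theta)$. Then $k\le\chi/N^{2}$, and the probability is at most
$e^{-k}$ because $8e^{2}<60$ (for $k=0$ this is trivial). Using
$k>\epsilon/(60\theta)-2$ and $e^{2}<8$, we arrive at the following result.

\smallskip
\textbf{Theorem.} \emph{Let $|\psi\rangle$ be the periodic RMPS of Sec.~II,
with $D\ge2$, and let $O$ be a tensor product of Hermitian one-site operators
of norm at most one. For $X\in\{f,F\}$, $c\in\{m,\bar X\}$ and
$0<\epsilon\le2$,}
\begin{equation}
\Pr\left[|X-c|\ge\epsilon\right]\le
8\exp\left(-\frac{\epsilon}{60\,\theta}\right).\label{eq:tail}
\end{equation}
\emph{If in addition $\chi\le ND^{N/4}$, then $\theta\le2N^{2}/\chi$ and}
\begin{equation}
\begin{split}
\Pr\left[|X-c|\ge\epsilon\right]
&\le8\exp\left(-\frac{\epsilon\,\chi}{120N^{2}}\right)\\
&\le8\exp\left(-\frac{\epsilon^{2}\chi}{240N^{2}}\right).
\end{split}\label{eq:main}
\end{equation}
\emph{For $X=f$ these probability bounds hold for all $\epsilon>0$, since
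$|f-c|\le2$.}
\smallskip

Any polynomial $\chi(N)$ satisfies $\chi\le ND^{N/4}$ for large $N$. For an
observable on $L$ sites whose factors have norm at most $K$, rescaling
Eq.~(\ref{eq:main}) gives Eq.~(\ref{eq:goz}) with $c_{1}=8$ and
$c_{2}=1/(240K^{2L})$. Some upper limit on $\chi$ is needed for
Eq.~(\ref{eq:goz}) to be true (see appendix B). Typicality itself needs none,
because $\theta\to0$ in Eq.~(\ref{eq:tail}) whenever $N\to\infty$ and
$\chi/N^{2}\to\infty$. The corresponding bound for the state of a subsystem is
derived in appendix C.

\section{conclusions}

We have obtained the typicality bound of \cite{GOZ} for periodic,
translation-invariant RMPS with $\chi\le ND^{N/4}$ from a single moment
estimate. A copy of the state contributes to a central moment only if the
permutation $\sigma$ moves one of its sites. It then either contains two walls
or has at least half of its sites moved, and these two cases give the two
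terms of $\theta$.

The argument makes no assumption on the transfer matrix or on the norm of the
state. It also replaces $\epsilon^{2}$ by $\epsilon$ in the exponent, has
constants independent of $D$ and of the support of a unit-norm product
observable, and identifies the typical value as that of the completely mixed
state. It does not address the numerical observations of \cite{GOZ}, which
concern open chains and suggest that a rank linear in $N$ may be enough.

\bigskip

\textbf{APPENDIX A.} Multiplying a permutation by a transposition changes the
number of cycles by one, so $|\pi|=|\pi^{-1}|$ is the least number of
transpositions with product $\pi$. It follows that $|\pi\rho|\le|\pi|+|\rho|$
and that $\pi$ moves at most $2|\pi|$ points.

Every element of $S_{j+1}$ is obtained in exactly one way from some
$\pi\in S_{j}$, either by fixing $j+1$ or by inserting $j+1$ into a cycle. The
second option gives $\pi\cdot(i,j+1)$ with $i\le j$, and raises $|\pi|$ by
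one. With $J_{j}=\sum_{i\le j}(i,j+1)$, induction gives Jucys' identity
\cite{Juc,ZJ}
\[
\sum_{\pi\in S_{t}}z^{|\pi|}\pi=(1+zJ_{1})\cdots(1+zJ_{t-1}).
\]
Adding up the coefficients gives Eq.~(\ref{eq:sum1}). For $x\ge1$ the norm
$\|\sum a_{\pi}\pi\|=\sum|a_{\pi}|x^{|\pi|}$ is submultiplicative, and
$\|J_{j}\|=jx$. When $jx<d$, the geometric series shows that
$\|(1+J_{j}/d)^{-1}\|\le(1-jx/d)^{-1}$. Inverting Jucys' identity at $z=1/d$
now gives Eq.~(\ref{eq:sum2}).

\smallskip

\textbf{APPENDIX B.} The two remarks in this appendix are not used in the
proof. The first explains why we avoid a Lipschitz estimate. Let
$U=\I\otimes Z$, where $Z$ acts on the ancilla. Then
$|\psi\rangle=\Tr(Z^{N})|0\cdots0\rangle$, and the transfer matrix
$\sum_{i}A^{i}\otimes A^{i*}=Z\otimes Z^{*}$ has no gap. Take $\chi\ge2$ and
let $O$ project the first site on $|0\rangle$. We have $F=\chi^{2}$ for
$Z=\I$, and $F=0$ when $\Tr Z^{N}=0$. These unitaries are at Hilbert--Schmidt
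distance at most $2\sqrt{d}$. The Lipschitz constant of $F$ on the whole group
is therefore at least $\chi^{3/2}/(2\sqrt{D})$, which is not $O(N)$ for fixed
$D$ and $\chi\ge N^{2}$.

The second remark concerns the upper limit on $\chi$. The derivation in
\cite{GOZ} also has one, since it discards a term
$\chi^{2}\epsilon_{2}^{\lfloor(N-L)/2\rfloor}$, where $\epsilon_{2}$ bounds
the subleading eigenvalues of the transfer matrix. To see that a limit is
necessary, fix $N$ and $D$, let $\chi\to\infty$, and apply Eq.~(\ref{eq:wg})
to a product of $k$ amplitudes of $|\psi\rangle$ and $k$ conjugate amplitudes.
Since $W$ tends to the identity of the group algebra, only the terms with
$\sigma=\tau$ and $\sigma\gamma=\gamma\sigma$ survive. These $\sigma$ permute
the rings and rotate each of them. The result is Wick's formula for a complex
Gaussian vector with covariance $D^{-N}\sum_{j=1}^{N}T^{j}$, where $T$ is the
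translation operator. Moments with unequal numbers of amplitudes and
conjugates vanish by phase invariance.

Thus $|\psi\rangle$ converges in distribution to an isotropic Gaussian vector
in the translation-invariant subspace, much as traces of powers of a Haar
unitary become Gaussian \cite{DS}. This subspace contains $|0\cdots0\rangle$
and $|1\cdots1\rangle$, so for the projector above the limit of $f$ is not
constant. Hence Eq.~(\ref{eq:goz}) cannot hold for all $\chi$ at fixed $N$. We
do not claim that the limit $ND^{N/4}$ is optimal.

\smallskip

\textbf{APPENDIX C.} As in \cite{PSW,GOZ}, one can pass from observables to
states by expanding in an operator basis. Let $\rho_{s}$ be the normalized
reduced state of $L$ sites, and let $\rho_{0}$ be either its average or
$\I/D^{L}$. Choose a Hermitian basis of one-site operators that is orthonormal
for the Hilbert--Schmidt product. Its elements have operator norm at most one,
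and their $D^{2L}$ tensor products $B$ satisfy
\[
\|\rho_{s}-\rho_{0}\|_{1}^{2}\le
D^{L}\sum_{B}\big(\Tr[B(\rho_{s}-\rho_{0})]\big)^{2}.
\]
By Sec.~III, each trace has $L^{k}$ norm at most $8ek\theta$ for even $k$ with
$2\le k\le\chi/N^{2}$. The triangle inequality in $L^{k/2}$ then bounds the
$L^{k}$ norm of $\|\rho_{s}-\rho_{0}\|_{1}$ by $8ek\theta D^{3L/2}$. Choosing
$k$ as before, we find for $0<\epsilon\le2$
\[
\Pr\left[\|\rho_{s}-\rho_{0}\|_{1}\ge D^{3L/2}\epsilon\right]\le
8\exp\left(-\frac{\epsilon}{60\,\theta}\right).
\]

\end{document}
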